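# Arbitrarily slow convergence of golden ratio extragradient iterates for a piecewise linear quasimonotone variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass, Ofem and Aphane obtained linear convergence of a subgradient extragradient method with golden ratio averaging for strongly pseudomonotone operators. We show that no rate of convergence of the iterates survives the passage to quasimonotone operators, even for polyhedral problems. For every choice of the parameters of the method, we construct one piecewise linear quasimonotone operator on $\mathbb R^3$ with a unique Minty solution and a global error bound. From suitable starting points, the iterates converge to that solution more slowly than any prescribed null sequence. For each $a>0$, a second operator gives an error of at least $ck^{-a}$ from every starting point outside a plane and two rays. Both results also cover the methods of Korpelevich and Tseng with a constant step. Two upper bounds show that the examples are sharp. For piecewise affine problems on polyhedra with a Minty solution, the best residual is $o(1/k)$, and by the first example this cannot be improved. If such a problem is planar and unconstrained, and the step is eventually at most $1/(2L)$ for a Lipschitz constant $L$, then convergence is linear.

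*2020 Mathematics Subject Classification.* 47J20, 65K15, 90C33.

*Key words and phrases.* Variational inequality; quasimonotone operator; extragradient method; error bound; arbitrarily slow convergence.

## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $G:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality problem asks for $q\in K$ with

$$\langle Gq,p-q\rangle\ge0\quad\forall p\in K. \tag{1.1}$$

Its dual, or Minty, problem asks for $q\in K$ with

$$\langle Gp,p-q\rangle\ge0\quad\forall p\in K. \tag{1.2}$$

We write $Z$ and $Z_D$ for the two solution sets. One always has $Z_D\subset Z$. Equality holds for pseudomonotone operators and can fail for quasimonotone ones.

The basic projection methods for (1.1) are those of Korpelevich [9], Tseng [17], and Censor, Gibali and Reich [5]. Their linear convergence is classically derived from an *error bound*, which bounds the distance to $Z$ by a multiple of the residual; see Tseng [16] and Solodov [15]. Such a bound holds locally whenever $K$ is polyhedral and $G$ is piecewise affine [11, 13]. Hence these methods converge linearly on solvable polyhedral pseudomonotone problems. The argument uses the equality $Z=Z_D$.

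Less is known when one assumes only $Z_D\neq\emptyset$, as in Ye and He [19]. Liu and Yang [10] and Wang, Liu and Yang [18] prove convergence for quasimonotone operators under restrictions on the zeros of $G$. For Lipschitz operators, the cluster points of the extragradient method are solutions [3], and the best residual after $k$ steps is $O(k^{-1/2})$; see Dang and Lan [6]. An ellipsoid method finds approximate solutions in time polynomial in the dimension and $\log(1/\varepsilon)$ [2], but this says nothing about the speed of projection methods.

Recently, Abass, Ofem and Aphane [1] combined the subgradient extragradient method with an averaging step inspired by Malitsky [12] and a hybrid step size rule. Their method is designed for quasimonotone problems, whereas their linear rate [1, Theorem 3.7] assumes strong pseudomonotonicity. The polyhedral case is the most favourable one in which to try to close this gap, because the error bound is automatic there. We prove that the gap cannot be closed. Our contributions are as follows.

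1. For all parameters and every $a>0$, there is a piecewise linear quasimonotone operator on $\mathbb R^3$ for which almost every run converges to the unique Minty solution, with error at least $ck^{-a}$ and residual at least $ck^{-1-a}$ (Theorem 3.7).
2. For all parameters, there is a single operator of this kind on which convergence is arbitrarily slow, depending only on the starting point (Theorem 3.8). This is our main result.
3. The residual lower bound of Theorem 3.8 matches an $o(1/k)$ upper bound valid for all polyhedral problems with $Z_D\ne\emptyset$ (Theorem 4.2).
4. Three is the smallest possible dimension in the setting of our examples, namely unconstrained piecewise affine problems with a Minty solution and small steps (Theorem 4.3).

Arbitrarily slow convergence is familiar in infinite dimensions, for instance for alternating projections [4]. Slowing a method by successive passages near stationary points is the idea behind the example of Du et al. [7] for nonconvex gradient descent. Here the dimension is three, the operator is quasimonotone and has finitely many linear pieces, and one orbit makes infinitely many passages whose durations can be made as long as we wish. We know of no earlier example with these properties.

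Section 2 collects the tools. Section 3 contains the constructions, Section 4 the upper bounds, and Section 5 concluding remarks.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, $P_K$ for the metric projection onto $K$, and $B(p,\rho)$ for a closed ball.

**Definition 2.1.** An operator $G:\mathbb R^n\to\mathbb R^n$ is called

1. *monotone* if $\langle Gz-Gw,z-w\rangle\ge0$ for all $z,w$;
2. *quasimonotone* if $\langle Gz,w-z\rangle>0$ implies $\langle Gw,w-z\rangle\ge0$;
3. *piecewise affine* if it is continuous and $\mathbb R^n$ is a finite union of polyhedra on each of which $G$ is affine;
4. *piecewise linear* if it is piecewise affine and $G(\lambda z)=\lambda Gz$ for all $\lambda\ge0$.

Piecewise affine maps are Lipschitz. They are closed under sums, compositions, and componentwise maxima and minima, and they include projections onto polyhedra [14]. Integration along segments shows that such a map is monotone if its Jacobian has a nonnegative quadratic form on every full-dimensional piece.

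**Lemma 2.2** (Hoffman [8]). *If two polyhedra $P,Q$ meet, there is $C$ such that $\operatorname{dist}(p,P\cap Q)\le C\operatorname{dist}(p,Q)$ for all $p\in P$.*

**Lemma 2.3** (Robinson [13]). *Let $K$ be a polyhedron, $G$ piecewise affine, $Z\neq\emptyset$ and $\delta>0$. Then $Z$ is a finite union of polyhedra. For every bounded set there is $\kappa\ge1$ such that, on this set,*

$$\kappa^{-1}\operatorname{dist}(z,Z)\le\|z-P_K(z-\delta Gz)\|\le\kappa\operatorname{dist}(z,Z). \tag{2.1}$$

If $K=\mathbb R^n$ and $G$ is piecewise linear, then (2.1) holds on all of $\mathbb R^n$ by homogeneity.

## 3. Main Result

Our examples satisfy the following conditions, which imply Assumption 3.1 of [1].

**Assumption 3.1.**

- (A1) $K\subset\mathbb R^n$ is a nonempty polyhedron.
- (A2) $G$ is piecewise affine, with Lipschitz constant $L$.
- (A3) $Z_D\ne\emptyset$.
- (A4) $G$ is quasimonotone on $\mathbb R^n$.

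We write the method of [1] in terms of its averaged iterate. Its parameter $\beta>1$ corresponds to $\alpha=1-1/\beta$. We also allow $\alpha=1$, which means no averaging.

**Algorithm 3.2** ([1]). Choose $z_1\in\mathbb R^n$, $\tau,\delta_1>0$, $\ell,\mu\in(0,1)$ and $\alpha\in(0,1]$.

*Step 1.* Compute $u_k=P_K(z_k-\delta_kGz_k)$ and the residual $r_k=\|z_k-u_k\|$.

*Step 2.* With $H_k=\{w:\langle z_k-\delta_kGz_k-u_k,w-u_k\rangle\le0\}$, compute

$$v_{k+1}=P_{H_k}(z_k-\delta_kGu_k),\qquad z_{k+1}=(1-\alpha)z_k+\alpha v_{k+1}.$$

*Step 3.* Put $A_k=\langle Gz_k-Gu_k,v_{k+1}-u_k\rangle$ and $B_k=r_k^2+\|v_{k+1}-u_k\|^2$. Let $m_k$ be the least integer $m\ge0$ with $2\tau\ell^mA_k\le\mu B_k$, and set

$$\delta_{k+1}=\min\{\delta_k,\ \tau\ell^{m_k},\ \mu B_k/(2A_k)\},$$

omitting the last entry if $A_k=0$.

If $r_k=0$, then $z_k\in Z$ and the sequence is constant from then on.

**Lemma 3.3.** *Let $G$ be $L$-Lipschitz. There are $k_0$ and $\delta>0$ such that, for all $k\ge k_0$, we have $\delta_k=\delta$, $\|z_{k+1}-z_k\|\le(1+\delta L)r_k$ and*

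$$\|z_{k+1}-w\|^2\le\|z_k-w\|^2-\alpha(1-\mu)r_k^2-2\alpha\delta\langle Gu_k,u_k-w\rangle\quad\forall w\in K. \tag{3.1}$$

*If $\tau L\le\mu$, then $\delta_k=\min\{\delta_1,\tau\}$ for all $k\ge2$.*

*Proof.* Since $u_k=P_{H_k}(z_k-\delta_kGz_k)$, firm nonexpansiveness gives $\|v_{k+1}-u_k\|^2\le\delta_kA_k$. Thus $0\le2A_k\le LB_k$ and $\|v_{k+1}-u_k\|\le\delta_kLr_k$. The latter gives the bound on $\|z_{k+1}-z_k\|$.

By the definition of $m_k$, the last entry in Step 3 is redundant. Moreover, $m_k$ is at most the least $m$ with $\tau\ell^mL\le\mu$. This proves the last assertion, and it shows that the nonincreasing sequence $\delta_k$ takes finitely many positive values. So eventually $\delta_k=\delta$ and $2\delta A_k\le\mu B_k$.

For $w\in K\subset H_k$, the projection inequality gives

$$\begin{aligned}\|v_{k+1}-w\|^2&\le\|z_k-w\|^2-\|z_k-v_{k+1}\|^2-2\delta\langle Gu_k,v_{k+1}-w\rangle\\&=\|z_k-w\|^2-B_k+2\langle z_k-\delta Gu_k-u_k,v_{k+1}-u_k\rangle-2\delta\langle Gu_k,u_k-w\rangle.\end{aligned}$$

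The third term is at most $2\delta A_k\le\mu B_k$, because $v_{k+1}\in H_k$. Convexity of the squared norm now yields (3.1). □

### 3.1. Construction of the operator

We begin with a monotone operator whose orbits spiral towards the origin close to the plane $y=0$. We then slow it down so that it vanishes on a sector of that plane. An orbit passing over this sector at relative height $\varrho$ needs on the order of $1/\varrho$ steps to cross it.

For the rest of this section $K=\mathbb R^3$. We write $z=(x,y)$, where $y\in\mathbb R$ and $x=(s,t)$ is identified with $s+\mathrm it$. Fix $\Lambda\ge40$ and define

$$\chi(x)=\max\{-s_+/4,\min\{t,s_+/4\}\},\qquad f(x)=(s+t-2\chi(x),\,t-s)=(1-\mathrm i)x-2\chi(x),$$

$$g(z)=\frac\Lambda2\Big[(y-s/\Lambda)_+^2+(-y-s/\Lambda)_+^2\Big].$$

Let $b:\mathbb R^2\to\mathbb R$ be any piecewise linear, $1$-Lipschitz function that vanishes for $s\ge0$. Put

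$$F(z)=(f(x),b(x))+\nabla g(z).$$

On the cone $\mathcal C=\{|t|\le s/4,\ |y|\le s/\Lambda\}$ we have $F(z)=(s-t)(1,-1,0)$. Define

$$G(z)=\begin{cases}\min\{s-t,\ 2\Lambda|y|+10(|t|-s/8)_+\}\,(1,-1,0),&z\in\mathcal C,\\ F(z),&z\notin\mathcal C.\end{cases} \tag{3.2}$$

**Lemma 3.4.** *The operator $G$ is piecewise linear and quasimonotone, and*

$$Z=\{y=0,\ |t|\le s/8\},\qquad Z_D=\{0\}.$$

*Both $F$ and $G$ have a Lipschitz constant $L\ge2\Lambda$ that depends only on $\Lambda$.*

*Proof.* On the boundary of $\mathcal C$, the second entry of the minimum is at least $5s/4\ge s-t$. So $G$ is continuous, and hence piecewise linear. All Jacobians of $F$ and $G$ are bounded in terms of $\Lambda$.

We claim that $F$ is monotone. For $s>0$ we have $b=0$, the function $g$ is convex, and the Jacobian of $f$ is one of

$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\begin{pmatrix}1\pm\frac12&1\\-1&1\end{pmatrix}.$$

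All of these have nonnegative quadratic forms. For $s<0$, at least one term of $g$ is active. There the quadratic form of the Jacobian of $F$, evaluated at $(\xi,\eta)\in\mathbb R^2\times\mathbb R$, is at least

$$|\xi|^2+\tfrac\Lambda2\eta^2-\tfrac1\Lambda|\xi|^2-|\xi||\eta|\ge\tfrac14(|\xi|^2+\eta^2).$$

This proves the claim. By homogeneity it also gives $\langle Fz,z\rangle\ge\|z\|^2/4$ for $s<0$. For $s\ge0$ we have $\langle Fz,z\rangle\ge|x|^2/2+2g(z)$. Hence $F$ vanishes only at $0$, and (3.2) gives the formula for $Z$.

We may write $G=\omega F$, where $0\le\omega\le1$, $\omega>0$ off $Z$, and $\omega=1$ off $\mathcal C$. If $\langle Gz,w-z\rangle>0$, then $\langle Fw,w-z\rangle\ge\langle Fz,w-z\rangle>0$, and so $\langle Gw,w-z\rangle\ge0$. Thus $G$ is quasimonotone.

Clearly $0\in Z_D$. If $p\in Z_D$, then $\langle Fz,z-p\rangle\ge0$ off $Z$, and therefore everywhere by continuity. Taking $z=p-\epsilon Fp$ with $\epsilon\downarrow0$ gives $Fp=0$, so $p=0$. □

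Given the parameters of Algorithm 3.2, we apply it to $\epsilon G$, where $\epsilon>0$ satisfies $\epsilon\max\{\delta_1,\tau\}\le\mu/(100L^2)$. By Lemma 3.3, we have $z_{k+1}=Tz_k$ for $k\ge2$, where

$$Tz=z-\alpha hG(z-hGz),\qquad h=\epsilon\min\{\delta_1,\tau\}\le\frac1{100L^2}. \tag{3.3}$$

Note that $h$ does not depend on $b$. For $k\ge2$ we have $r_k=h\|Gz_k\|$ and $\frac12\|z_k\|\le\|v_{k+1}\|\le2\|z_k\|$, so our bounds on $z_k$ also apply to $v_k$.

The first step has the form (3.3) with $\epsilon\delta_1$ in place of $h$. It is the identity minus a contraction, and hence a positively homogeneous homeomorphism of $\mathbb R^3$. It therefore suffices to study orbits of $T$, which we again index from $1$.

### 3.2. Analysis of the iterates

Let $U=\{z\ne0:|y|\le|x|/20\}$. For $z\neq0$ we write

$$u=z-hGz=(\tilde x,\tilde y),\qquad Tz=(x',y'),\qquad\sigma=\alpha h\,\omega(z),$$

and we let $\tilde x'$ be the planar part of $Tz-hG(Tz)$. On $U$ we put $\Delta=\arg(x'/x)$ and $\varrho=|y|/|x|$. Logarithms and arguments of quotients are principal values.

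**Lemma 3.5.** *For every $z\ne0$,*

$$y'=\gamma y-\alpha h\,b(\tilde x)+\alpha h^2\psi\, b(x)\quad\text{for some }\gamma\in(0,1],\ \psi\in[0,2\Lambda]. \tag{3.4}$$

*For $z\in U$ the following also hold.*

1. *Both $\Delta$ and $\arg(\tilde x'/\tilde x)$ lie in $[\sigma/4,2\sigma]$. Moreover, $e^{-7\Delta}\le|x'|/|x|\le e^{-\Delta/7}$ and $|\log(\tilde x/x)|\le3h$.*
2. *We have $\gamma\ge e^{-32\Lambda\Delta}$. If $|\arg x-\pi|\le\pi/3$, then $\gamma\le e^{-\Lambda\Delta/4}$.*
3. *We have $\|Gz\|\ge|y|$. If $|\arg x|\le1/10$, then $\Delta\le\varrho$.*

*Proof.* The last component of $Gz$ equals $\psi(z)y+b(x)$, where $0\le\psi(z)\le2\Lambda\omega(z)$, and $\psi(z)\ge\Lambda$ if $s<0$. Substitution in (3.3) gives (3.4) with

$$\psi=\psi(u),\qquad\gamma=1-\alpha h\psi(u)(1-h\psi(z)).$$

(1) The planar part of $Fz$ is $(1-\mathrm i)x-2\chi(x)+\partial_sg(z)$. On $U$,

$$|2\chi|\le\frac{|x|}2,\qquad|\partial_sg|\le|y|+\frac{2|s|}\Lambda\le\frac{|x|}{10},\qquad\|Gu-Gz\|\le hL^2\omega(z)\|z\|\le\frac{\omega(z)|x|}{50}.$$

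Hence $|\tilde x/x-1|\le2.1h$, and $x'/x=1+\sigma\zeta_0$ with $|\zeta_0-(-1+\mathrm i)|\le0.62$. Also, $\tilde x'-\tilde x$ differs from $x'-x$ by at most $hL\|Tz-z\|\le\sigma|x|/50$.

We have $h<10^{-5}$, and $|\log(1+w)-w|\le|w|^2$ for $|w|\le\frac12$. Therefore both $\log(x'/x)$ and $\log(\tilde x'/\tilde x)$ have the form $\sigma\zeta$ with $|\zeta-(-1+\mathrm i)|\le3/4$. Taking real and imaginary parts proves (1).

(2) From $\|Gu\|\le(1+hL)\|Gz\|$ and $\|Fu\|\ge(1-hL)\|Fz\|$ we get $\omega(u)\le2\omega(z)$. Thus $\gamma\ge1-4\Lambda\sigma\ge e^{-8\Lambda\sigma}\ge e^{-32\Lambda\Delta}$. If $|\arg x-\pi|\le\pi/3$, then $z$ and $u$ both have negative first coordinate. So $\sigma=\alpha h$ and $\gamma\le1-\Lambda\sigma/2\le e^{-\Lambda\Delta/4}$.

(3) Off $\mathcal C$ we have $\|Gz\|\ge(\sqrt2-0.6)|x|\ge|y|$. On $\mathcal C$ the minimum in (3.2) is at least $\frac34\Lambda|y|$.

Now let $|\arg x|\le1/10$, so that $|t|\le s/8$. If $z\in\mathcal C$, then $\omega(z)\le2\Lambda|y|/(s-t)\le3\Lambda\varrho$. Otherwise $\Lambda|y|>s$, and again $\omega(z)=1\le3\Lambda\varrho$. Hence $\Delta\le6h\Lambda\varrho\le\varrho$. □

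Along a part of an orbit lying in $U$, we choose arguments $\theta_k$ of $x_k$ so that $\theta_{k+1}=\theta_k+\Delta_k$. We also put $\tilde\theta_k=\theta_k+\arg(\tilde x_k/x_k)$. Step $k$ is called *free* if $b(x_k)=b(\tilde x_k)=0$.

**Lemma 3.6.** *An orbit that starts outside $Z$ never enters $Z$. If $z_j,\dots,z_{k-1}\in U$ and $\Theta=\theta_k-\theta_j$, then the following hold.*

1. *$e^{-7\Theta}|x_j|\le|x_k|\le e^{-\Theta/7}|x_j|$.*
2. *If steps $j,\dots,k-1$ are free, then $e^{-32\Lambda\Theta}|y_j|\le|y_k|\le|y_j|$.*
3. *If $\theta_j\le2\pi n-\frac1{10}$ and $\theta_k\ge2\pi n+\frac1{10}$ for an integer $n$, then some $i\in[j,k)$ satisfies $|\theta_i-2\pi n|\le\frac1{10}$ and $\varrho_i\ge1/(10k)$.*

*Finally, if $y_j\neq0$ and all steps $i\ge j$ are free and start in $U$, then $\theta_k\to\infty$.*

*Proof.* The first assertion follows from $\|Tz-z\|\le2hL\operatorname{dist}(z,Z)$. Parts (1) and (2) follow by multiplying the bounds of Lemma 3.5.

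For (3), each step turns by at most $2h$. So the steps starting within $\frac1{10}$ of $2\pi n$ turn by at least $\frac1{10}$ in total. There are at most $k$ of them, and each has $\Delta_i\le\varrho_i$.

For the last assertion, suppose that $\theta_k$ is bounded. Then $\|z_k\|$ is bounded and, by (2), $|y_k|$ is bounded away from zero. So $\omega(z_k)\ge|y_k|/(L\|z_k\|)$ is bounded away from zero, and so is $\Delta_k$. This is a contradiction. □

Put $M=20e^{14\pi}$. We make no attempt to optimize constants.

**Theorem 3.7.** *Fix the parameters of Algorithm 3.2 and a number $a>0$. There are a piecewise linear quasimonotone operator on $K=\mathbb R^3$ with $Z_D=\{0\}$, and a set $\mathcal N$ consisting of a plane and at most two rays, with the following property. For every $z_1\notin\mathcal N$ we have $z_k\to0$, and there is $c>0$ such that*

$$\|z_k\|\ge c\,k^{-a},\qquad r_k\ge c\,k^{-1-a}\qquad\text{for all }k\ge1.$$

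*Proof.* Take $b=0$ and $\Lambda\ge\max\{100M,224/a\}$. By (3.4), the sign of $y$ is preserved by $T$, and also by the first step of the algorithm. It is therefore enough to prove the assertion for orbits of $T$. Let $y_1\ne0$.

*Step 1: outside at most two rays, some iterate has $|y_j|\le|x_j|/M$.* By symmetry assume $y_1>0$. By homogeneity, $T$ induces a map $\xi\mapsto\xi'=x'/y'$ on the points $z=(\xi,1)$.

For $|\xi|\le M$ we have $\|u-z\|\le1/100$. At both $z$ and $u$ the operator is therefore given by

$$G(x,y)=\big(f(x)-y+s/\Lambda,\ \Lambda y-s\big),$$

where the planar part is in complex notation. The map $f$ is $2$-Lipschitz. As functions of $\xi$, the point $\tilde x$ is thus $1.01$-Lipschitz and $\tilde y$ is $h$-Lipschitz. It follows that the planar part of $Gu$ is $4$-Lipschitz in $\xi$, while its last component is $2$-Lipschitz and at least $\Lambda/2$.

Suppose $|\xi|,|\eta|,|\eta'|\le M$. The identity

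$$y'(\xi)(\xi'-\eta')=x'(\xi)-x'(\eta)-\eta'\big(y'(\xi)-y'(\eta)\big)$$

gives

$$|\xi'-\eta'|\ge\frac{1-\alpha h(4+2M)}{1-\alpha h\Lambda/2}\,|\xi-\eta|.$$

The factor exceeds $1$. So at most one point has its whole orbit in the disc $|\xi|\le M$, which proves Step 1.

*Step 2: the height decays much faster than the radius.* Let $0<\varrho_j\le1/M$. Suppose $z_j,\dots,z_{k-1}\in U$, and put $\Theta=\theta_k-\theta_j$ and $N=\lfloor\Theta/2\pi\rfloor$.

The angles in $[\theta_j,\theta_k)$ within $\pi/4$ of an odd multiple of $\pi$ have measure at least $N\pi/2$. They are covered by steps to which the upper bound of Lemma 3.5(2) applies. Hence $|y_k|\le e^{-\pi\Lambda N/8}|y_j|$. Since $|x_k|\ge e^{-14\pi(N+1)}|x_j|$ and $\Lambda\ge224$, we obtain

$$\varrho_k\le\tfrac1{20}e^{-\pi\Lambda N/16}. \tag{3.5}$$

By induction the orbit stays in $U$. Lemma 3.6 now gives $\theta_k\to\infty$ and $z_k\to0$.

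*Step 3: the lower bounds.* Here $c$ and $C$ denote positive constants independent of $k$. Let $k$ be so large that $\Theta\ge4\pi$. By Lemma 3.6(3) and (3.5), there is $i<k$ with $\theta_i\ge\theta_k-4\pi$ and

$$\frac1{10k}\le\varrho_i\le Ce^{-\Lambda\Theta/32}.$$

Therefore $|x_k|\ge e^{-7\Theta}|x_j|\ge ck^{-224/\Lambda}\ge ck^{-a}$. Moreover,

$$\|Gz_k\|\ge|y_k|\ge e^{-128\pi\Lambda}|y_i|\ge e^{-128\pi\Lambda}\frac{|x_k|}{10k}\ge ck^{-1-a}.$$

No iterate lies in $Z$, so decreasing $c$ takes care of the finitely many remaining indices. □

In Theorem 3.7 the height shrinks geometrically from one turn to the next. We now use $b$ to give it a small push, of either sign, once per turn. This lets us select the height afresh on every turn.

**Theorem 3.8.** *Fix the parameters of Algorithm 3.2. There is a piecewise linear quasimonotone operator on $K=\mathbb R^3$ with $Z_D=\{0\}$ that has the following property. For every positive sequence $\varepsilon_k\to0$ there is a starting point for which $z_k\to0$ and*

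$$\lim_{k\to\infty}\frac{\|z_k\|}{\varepsilon_k}=\infty,\qquad\limsup_{k\to\infty}\frac{k\min_{j\le k}r_j}{\varepsilon_k}=\infty.$$

*Proof.* Take $\Lambda=40$, fix $h$ as in (3.3), and put $\nu=e^{-100}\alpha h$. With $d=\nu(-s)_+/2$, define

$$b(x)=\tfrac12\big[(d-|t-d|)_+-(d-|t+d|)_+\big].$$

This function is piecewise linear and $1$-Lipschitz. It vanishes unless $|\arg x-\pi|\le\nu$, and $|b(x)|\le\nu|x|/4$. Put $\nu'=\arctan(\nu/2)$. On the two rays $\arg x=\pi\pm\nu'$, the function $b$ has opposite signs and $|b(x)|\ge\nu|x|/5$. A step starting in $U$ is free unless $\theta_k$ is within $4h$ of an odd multiple of $\pi$.

We may assume that $\varepsilon_k$ is nonincreasing. The index shift in the reduction to $T$ is then harmless. Consider the starting points

$$z_1(\lambda)=(e^{\mathrm i(\pi+1)},\lambda),\qquad\theta_1=\pi+1.$$

We construct nested nondegenerate compact intervals $J_n$, an endpoint $\lambda_n$ of each, and indices $k_n$, such that for all $\lambda\in J_n$:

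- (S1) $z_1,\dots,z_{k_n}\in U$ and $(2n-1)\pi+5h\le\theta_{k_n}\le(2n-1)\pi+1$;
- (S2) $y_{k_n}(\lambda)=0$ if and only if $\lambda=\lambda_n$.

Start with $J_1=[0,\frac1{20}]$, $\lambda_1=0$ and $k_1=1$. Suppose stage $n$ is complete, and write $j=k_n$ and $\Pi=(2n+1)\pi$. Let $\eta_n\in(0,\alpha h\nu/M)$. Its value is specified in Step 4 and depends only on $n$, the sequence $(\varepsilon_k)$ and the operator.

By (S1), $z_j(\lambda_n)\notin Z$. Since the points of $Z$ are fixed, no earlier iterate lies in $Z$ either. By continuity there is $\lambda'\in J_n\setminus\{\lambda_n\}$ such that, on the closed interval $I$ between $\lambda_n$ and $\lambda'$,

$$\varrho_j\le\eta_n,\qquad|y_j|\le\min_{k\le j}\|Gz_k\|. \tag{3.6}$$

*Step 1: for $\lambda\in I$, we have $z_k\in U$ as long as $\theta_{k-1}\le\Pi+1$.* We argue by induction on $k>j$. Near the angle $\Pi$, each step turns by at least $\alpha h/4$. So at most $33/\alpha$ of the steps $j,\dots,k-1$ are not free. By (3.4), each of them increases $|y|$ by at most $\alpha h\nu|x_j|$. Hence $|y_k|\le2\nu|x_j|$. On the other hand, $|x_k|\ge e^{-7(2\pi+2)}|x_j|\ge e^{-58}|x_j|$. Thus $z_k\in U$.

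*Step 2: steering an extrapolated point onto either ray.* For $\lambda=\lambda_n$, the orbit continues in the plane $y=0$ while $\theta_k<2\pi n$. It never enters the sector $Z$, and it turns by at most $2h$ per step. So $\theta_k(\lambda_n)<2\pi n$ for all $k$.

For $\lambda=\lambda'$ we have $y_j\ne0$. By Step 1 and the last assertion of Lemma 3.6, this orbit reaches the angle $\Pi-4h$. From there to $\Pi+1$ we have $\omega=1$. So there is a first index $i$ with $\theta_i(\lambda')>\Pi+\frac12$.

Keep $i$ fixed. Move $\lambda$ from $\lambda_n$ towards $\lambda'$, and stop when $\theta_i$ first equals $\Pi+\frac12$. By Step 1, the points $z_1,\dots,z_i$ remain in $U$ throughout, so $\theta_i$ and $\tilde\theta_i$ vary continuously. Since $|\tilde\theta_i-\theta_i|\le3h$, there is a compact interval $I'\subset I\setminus\{\lambda_n\}$, with endpoints $\lambda_\pm$, such that

$$|\tilde\theta_i-\Pi|\le\nu'\ \text{ on }I',\qquad\tilde\theta_i(\lambda_\pm)=\Pi\pm\nu'.$$

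Set $k_{n+1}=i+\lceil40/\alpha\rceil$. On $I'$ we have $|\theta_i-\Pi|\le4h$, and the next $\lceil40/\alpha\rceil$ steps turn by between $10h$ and $82h$ in total. So (S1) holds for $n+1$ on $I'$.

*Step 3: $y_{k_{n+1}}$ changes sign on $I'$.* Let $\lambda=\lambda_\pm$. Near $\Pi$, both $\theta_k$ and $\tilde\theta_k$ increase by at least $\alpha h/4>2\nu$ per step. Among the steps $j,\dots,k_{n+1}-1$, only step $i$ therefore has $b(\tilde x_i)\ne0$, and at most one step $l$ has $b(x_l)\ne0$. With $P_m=\gamma_m\cdots\gamma_{k_{n+1}-1}$, formula (3.4) gives

$$y_{k_{n+1}}=P_jy_j-\alpha hP_{i+1}b(\tilde x_i)+\alpha h^2\psi_lP_{l+1}b(x_l),$$

where the last term is absent if there is no such $l$. Put $S=\alpha h\nu P_{i+1}|\tilde x_i|$. We estimate the three terms.

- The middle term has modulus at least $S/5$.
- The first term has modulus less than $S/10$. This follows from (3.6), $P_j\le P_{i+1}$ and $|\tilde x_i|\ge\frac12e^{-14\pi}|x_j|$.
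- The last term has modulus at most $2\Lambda hS\le S/10$. Indeed, $\theta_i$ and $\theta_l$ are within $4h$ of $\Pi$, so Lemma 3.5 gives $P_{l+1}\le e^{320\Lambda h}P_{i+1}\le2P_{i+1}$ and $|x_l|\le2|\tilde x_i|$.

Thus $y_{k_{n+1}}$ has the sign of $-b(\tilde x_i)$, and this sign differs at $\lambda_-$ and $\lambda_+$. Let $\lambda_{n+1}$ be the zero of $y_{k_{n+1}}$ in $I'$ nearest to $\lambda_-$, and let $J_{n+1}$ be the interval between these two points. Then (S2) holds, and the induction is complete.

*Step 4: the limiting orbit.* Take $\lambda\in\bigcap_nJ_n$. Its orbit lies in $U$ and $\theta_k\to\infty$, so $z_k\to0$. For every $n$, it satisfies (3.6) with $j=k_n$, and $y_{k_n}\ne0$.

Let $E_n$ be the first index with $\theta_{E_n}\ge2\pi n+\frac1{10}$. The steps from $k_n$ to $E_n$ are free and turn by less than $4$ in total. So $\varrho_k\le e^{28}\varrho_{k_n}$ on this range. With $c_1=e^{-28}/10$, Lemma 3.6 gives

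$$E_n\ge\frac{c_1}{\varrho_{k_n}},\qquad|y_k|\ge e^{-128\Lambda}|y_{k_n}|\ \ (k_n\le k\le E_n),\qquad|x_k|\ge e^{-14\pi n}\ \ (k\le E_n). \tag{3.7}$$

Choose $N_n$ with $n\varepsilon_{N_n}\le e^{-14\pi(n+1)}$, and take $\eta_n\le c_1/N_n$ in the construction. Then $E_n\ge N_n$. For $E_n\le k\le E_{n+1}$ we obtain

$$\|z_k\|\ge e^{-14\pi(n+1)}\ge n\varepsilon_k,$$

which proves the first assertion. By (3.6), (3.7) and Lemma 3.5(3),

$$E_n\min_{k\le E_n}\|Gz_k\|\ge\frac{c_1}{\varrho_{k_n}}e^{-128\Lambda}|y_{k_n}|=c_1e^{-128\Lambda}|x_{k_n}|\ge c_1e^{-128\Lambda}\,n\,\varepsilon_{E_n},$$

which proves the second. □

**Remark 3.9.** For $\alpha=1$ and $\delta_1=\tau$, the iterates in our examples coincide with those of the methods of [5], [9] and [17] with constant step $\tau$. So Theorems 3.7 and 3.8 apply to these methods as well.

**Remark 3.10.** Take $b=0$, $y_1=0$ and $x_1\neq0$. The orbit cannot cross the sector $Z$, so $|x_k|\ge e^{-14\pi}|x_1|$ for all $k$, and it stays away from $Z_D=\{0\}$. Thus the assertion in [1, Theorem 3.6] that the limit belongs to $Z_D$ needs an additional hypothesis. We do not use that theorem.

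## 4. Sharpness of the Examples

In this section we assume only (A1)–(A3). Fix $q\in Z_D$. Choose a finite family $\mathcal H$ of hyperplanes such that each of the following sets is an intersection of closed half-spaces bounded by members of $\mathcal H$: the set $K$, the point $\{q\}$, the pieces of $G$, and the polyhedra making up $Z$.

The sign patterns with respect to $\mathcal H$ divide $\mathbb R^n$ into finitely many relatively open convex *cells*. Both $K$ and $Z$ are unions of cells, and $G$ is affine on the closure of each cell. Let $\rho(p)$ be the minimum of $1$ and the distances from $p$ to the members of $\mathcal H$ not containing $p$. We say that $w\in K$ is *Minty on $S$* if $\langle Gu,u-w\rangle\ge0$ for all $u\in K\cap S$.

**Lemma 4.1.** *Let $p\in Z$, $0<\rho\le\rho(p)$ and $0<s\le1$. If $w$ is Minty on $B(p,\rho)$, then $w_s=p+s(w-p)$ is Minty on $B(p,s\rho)$.*

*Proof.* Let $u\in K\cap B(p,s\rho)$ and $u'=p+(u-p)/s$. If $u\ne p$, the open segment from $p$ to $u'$ lies in one cell. Hence $u'\in K\cap B(p,\rho)$ and $Gu=(1-s)Gp+sGu'$, and this is trivially true if $u=p$. Since $u-w_s=s(u'-w)$,

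$$\langle Gu,u-w_s\rangle=s(1-s)\big[\langle Gp,u'-p\rangle+\langle Gp,p-w\rangle\big]+s^2\langle Gu',u'-w\rangle.$$

All three inner products on the right are nonnegative. □

**Theorem 4.2.** *Under (A1)–(A3), every run of Algorithm 3.2 satisfies $\sum_kr_k<\infty$. Consequently $\min_{j\le k}r_j=o(1/k)$, and $z_k$ converges to a point of $Z$ along a path of finite length.*

*Proof.* By (3.1) with $w=q$, the iterates lie in a ball $B(q,R)$. Let $\kappa$ be the constant in (2.1) for this ball.

*Step 1: a potential.* Put $N=n+1$ and $Z_0=\{q\}$. For $1\le j\le N$, let $Z_j$ be the union of the cells in $Z$ of dimension less than $j$. These sets are closed and increasing, and $Z_N=Z$. There is $c_2\in(0,1]$ such that

$$\rho(p)\ge c_2\operatorname{dist}(p,Z_{j-1})\qquad\text{for }p\in Z_j\cap B(q,2R),\ 1\le j\le N. \tag{4.1}$$

To see this, let $E$ be the cell of $p$, and let $H\in\mathcal H$ not contain $p$. If the polyhedra $\overline E$ and $H$ are disjoint, they are at positive distance, while $\operatorname{dist}(p,Z_{j-1})\le2R$. Otherwise $\overline E\cap H\subset\overline E\setminus E\subset Z_{j-1}$, and Lemma 2.2 applies. There are only finitely many pairs $(E,H)$.

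Set $\eta=c_2/(4\kappa+4)$ and $\vartheta=\eta^{N+1}/2$, and define

$$D_0(z)=\|z-q\|,\qquad D_j(z)=\min\{\operatorname{dist}(z,Z_j),\ \eta D_{j-1}(z)\},\qquad V=\sum_{j=0}^N\vartheta^jD_j.$$

We show that $V(z_{k+1})\le V(z_k)-cr_k$ for $k\ge k_0$, with $c>0$ independent of $k$. Write $z,u,r$ for $z_k,u_k,r_k$. We may assume $z\notin Z$.

Let $0=j_0<j_1<\dots<j_m$ consist of $0$ and the indices $j\geq1$ with $\operatorname{dist}(z,Z_j)<\eta D_{j-1}(z)$, and put $j_{m+1}=N+1$. Let $p_i$ be a point of $Z_{j_i}$ nearest to $z$. Put

$$a_i=\|z-p_i\|>0,\qquad W_i=\sum_{j_i\le j<j_{i+1}}\vartheta^j\eta^{j-j_i}.$$

For $j_i\le j<j_{i+1}$ we have $D_j(\cdot)\le\eta^{j-j_i}\|\cdot-p_i\|$, with equality at $z$. Therefore

$$V(z_{k+1})-V(z)\le\sum_{i=0}^mW_i\big(\|z_{k+1}-p_i\|-a_i\big). \tag{4.2}$$

Since $\vartheta^{j_i}\le W_i\le2\vartheta^{j_i}$, we also have $W_i\le\eta^{N+1}W_{i-1}$.

*Step 2: Minty points at every scale.* By (2.1), $r\le\kappa a_i$. So $u$ lies in each of the balls $S_i=B(p_i,(\kappa+1)a_i)$.

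For $i\ge1$ put $\bar a_i=D_{j_i-1}(z)$. Then $\eta^Na_{i-1}\le\bar a_i\le a_{i-1}$ and $a_i<\eta\bar a_i$. Hence $\operatorname{dist}(p_i,Z_{j_i-1})\ge\bar a_i/2$, and (4.1) gives

$$\rho_i:=c_2\bar a_i/2\le\rho(p_i),\qquad s_i:=(\kappa+1)a_i/\rho_i\le\tfrac12.$$

Moreover $B(p_i,\rho_i)\subset S_{i-1}$, because $a_{i-1}+a_i+\rho_i\le2a_{i-1}$. Define $w_0=q$ and $w_i=p_i+s_i(w_{i-1}-p_i)$. By Lemma 4.1 and induction, $w_i$ is Minty on $S_i$.

Put $t_i=\langle Gu,u-w_i\rangle/a_i\ge0$ and $h_i=\langle Gu,u-p_i\rangle/a_i$. Then $h_0=t_0$, and for $i\ge1$,

$$t_i=(1-s_i)h_i+\frac{s_ia_{i-1}}{a_i}\,t_{i-1},\qquad\frac{s_ia_{i-1}}{a_i}\le\tfrac12\eta^{-N-1}.$$

So $h_i\ge t_i-\eta^{-N-1}t_{i-1}$, and hence $W_ih_i\ge W_it_i-W_{i-1}t_{i-1}$. Summing gives $\sum_iW_ih_i\ge0$.

*Step 3: descent.* By (3.1) with $w=p_i$,

$$\|z_{k+1}-p_i\|-a_i\le\frac{\|z_{k+1}-p_i\|^2-a_i^2}{2a_i}\le-\frac{\alpha(1-\mu)r^2}{2a_i}-\alpha\delta h_i.$$

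Insert this in (4.2). Since $W_m\ge\vartheta^N$ and $\kappa r\ge D_N(z)\ge\eta^Na_m$, we obtain

$$V(z_{k+1})\le V(z_k)-\frac{\alpha(1-\mu)(\vartheta\eta)^N}{2\kappa}\,r_k.$$

Thus $\sum r_k<\infty$, and $k\min_{j\le k}r_j\le2\sum_{j\ge k/2}r_j\to0$. The path has finite length by Lemma 3.3, and its limit lies in $Z$ by (2.1). □

By Theorem 3.8, the bound $o(1/k)$ cannot be replaced by $O(\varepsilon_k/k)$ for any fixed null sequence $\varepsilon_k$. This is so even under (A4), and even if the implied constant may depend on the operator and the starting point.

**Theorem 4.3.** *Assume (A2) and (A3) with $K=\mathbb R^2$, and suppose that the eventual step satisfies $\delta L\le\frac12$. Then the sequence $z_k$ generated by Algorithm 3.2 converges R-linearly.*

*Proof.* By Theorem 4.2 and a translation, $z_k\to0\in Z$. We may assume that no $z_k$ lies in $Z$. Near $0$, the operator $G$ agrees with a piecewise linear map $\hat G$, whose zero set is a cone $\hat Z$. For large $k$ we have $z_{k+1}=Tz_k$, where $Tz=z-\alpha\delta\hat G(z-\delta\hat Gz)$.

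*Step 1: $r_k\ge c\|z_k\|$ for large $k$.* Put $Q(z)=\operatorname{dist}(z,\hat Z)/\|z\|$. Since $\|Tz-z\|\le\frac34\operatorname{dist}(z,\hat Z)$, we always have $Q(Tz)\ge Q(z)/7$.

If $Q(z)$ is positive and small, then $z$ lies in one of finitely many thin sectors, each adjacent to a boundary ray of $\hat Z$, on which $\hat G$ is linear. Take orthonormal coordinates $(s,t)$ in which this ray is $\{t=0,\ s\ge0\}$ and the sector lies in $t>0$. There $\hat G$ equals $t$ times a fixed vector. Since $\delta L\le\frac12$, for small $t/s$ we get

$$T(s,t)=(s+dt,\ \lambda t)$$

with constants $d\in\mathbb R$ and $\lambda>0$. There are two possibilities.

- If $\lambda<1$, or if $\lambda=1$ and $d\ge0$, then an orbit with sufficiently small $t/s$ stays in the sector and does not tend to $0$. Our orbit therefore never visits such points.
- In the remaining cases, $T$ does not decrease $t/s$ when this ratio is small.

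So there is $\eta>0$ such that, for large $k$, $Q(z_k)<\eta$ implies $Q(z_{k+1})\ge Q(z_k)$. Hence $Q(z_k)$ is eventually bounded away from zero, and (2.1) completes the step.

*Step 2: geometric decay.* Let $M_k=\sup_{j\ge k}\|z_j\|$, and take $k$ so large that $s=2M_k/\rho(0)\le\frac12$. By Lemma 4.1, the point $sq$ is Minty on $B(0,2M_k)$, and this ball contains $u_j$ for all $j\ge k$. Since $\|z_j-q\|$ decreases to $\|q\|$, we have $2\langle z_j,q\rangle\le\|z_j\|^2$. Summing (3.1) with $w=sq$ therefore gives, for $j\ge k$,

$$\tfrac12\|z_j\|^2+\alpha(1-\mu)\sum_{k\le i<j}r_i^2\le\|z_k\|^2+2s\|q\|\|z_k\|\le CM_k\|z_k\|,$$

where $C$ is independent of $j$ and $k$. Taking the supremum over $j$ yields $M_k\le2C\|z_k\|$. By Step 1, the tails $\Sigma_k=\sum_{i\ge k}\|z_i\|^2$ then satisfy $\Sigma_k\le C'\|z_k\|^2=C'(\Sigma_k-\Sigma_{k+1})$. So they decay geometrically. □

## 5. Conclusion

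On polyhedral problems, extragradient methods converge linearly when every solution is a Minty solution. We have shown that quasimonotonicity cannot take the place of this property. Whatever parameters are chosen for the golden ratio averaging and the step size rule of [1], there is a piecewise linear quasimonotone operator on $\mathbb R^3$ whose iterates can approach the Minty solution arbitrarily slowly. What remains true for polyhedral problems with a Minty solution is that the path has finite length and the best residual is $o(1/k)$, and this residual estimate is optimal.

The examples rely on the fact that the step size cannot grow while the orbit passes over the zero set. We leave open whether a rule with unbounded steps can restore linear convergence.
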